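# LEARNING COMMUNITIES FROM MINIBATCHES: NODE SAMPLING PRESERVES THE NORMALIZED CUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove that the normalized cut of an arbitrary graph, with any number of communities, can be minimized on a random induced subgraph. Suppose that an unweighted graph has $n$ nodes, each of which retains at least $d$ neighbours in expectation. Then *every* partition of the sample lifts to a soft partition of the graph in which *every* community has almost as small a conductance. The error is $O(\sqrt{\log n/d})$, which is optimal. At conductance $\phi$ it improves to $\sqrt{\phi/d}+1/d$ up to logarithmic factors, so the optimal loss is preserved to relative accuracy. With a small regularizer in the denominators, $d=O(\varepsilon^{-2}\log(1/\varepsilon))$ gives error $\varepsilon$, regardless of the size of the graph and the dimension of the embedding. Importance sampling extends the results to all weighted graphs.

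## 1 INTRODUCTION

The normalized cut is a standard objective for community detection (Shi & Malik, 2000). Deep MinCut (Anonymous, n.d.) uses it to learn node embeddings, with one dimension per community, and scales to large graphs by training on sampled subgraphs. Its justification is a concentration bound for one fixed assignment of nodes to communities, under the assumption that the entries of the adjacency matrix are i.i.d.

This leaves the main question open. A graph with i.i.d. entries has no planted communities, and an optimizer chooses its assignment after seeing the data. One needs to know whether communities *found* in a minibatch correspond to communities of the graph.

For edge sampling, Karger (1999) answers such questions by showing that all cuts are preserved at once. For node sampling that statement is false: the sample itself has no boundary in the minibatch and a large one in the graph. We show that a different universal statement is true. Every partition of the minibatch has a *lift*, a soft partition of the whole graph whose communities are almost as good. The lift is computed by linear programming, and Gumbel-max sampling turns it into a hard partition.

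Errors are measured relative to the volume of each community, so the guarantees apply to sparse graphs and to very small communities. They are governed by the number $d$ of neighbours that a node retains. For unweighted graphs, with the loss averaged over the $k$ communities, we obtain the following.

| Error in the optimal loss | Sufficient $d$, for every $k$ | Necessary $d$ in the worst case |
|---|---|---|
| Additive $\varepsilon$ | $O(\varepsilon^{-2}\log n)$ | $\Omega(\varepsilon^{-2}\log n)$ |
| Relative $\varepsilon$, at optimum $\phi$ | $O(\varepsilon^{-2}\phi^{-1}\log^4 n)$ | $\Omega(\varepsilon^{-2}\phi^{-1}\log n)$ |
| Additive $\varepsilon$, regularized loss | $O(\varepsilon^{-2}\log(1/\varepsilon))$ | not determined here |

## 2 RELATED WORK

**Estimating optima from node samples** goes back to Goldreich et al. (1998), with improvements by Alon et al. (2003) and Rudelson & Vershynin (2007). Feige & Schechtman (2002) and Barak et al. (2011) treat sparser instances. Recently, the optimal sample size $O(\varepsilon^{-2})$ was obtained for Max-Cut (Bender & Krauthgamer, 2026; He, 2026) and for dense constraint problems over a fixed alphabet (Bei & Wu, 2026). Shapira & Stagni (2024) test $k$-part partition properties with $\mathrm{poly}(k/\varepsilon)$ samples, and Bolla et al. (2010) prove testability of balanced multiway cut densities in dense graphs. These works are closest to ours. Their errors are on the scale of the whole instance, so they do not control the conductance of small communities.

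**Sampling and cuts.** Censor-Hillel et al. (2017) study connectivity under node sampling. García Trillos et al. (2016) prove consistency of ratio cuts on geometric graphs, and von Luxburg et al. (2008) prove consistency of spectral clustering. On general graphs, passing from eigenvalues to cuts loses a square root, even with the sharp higher-order Cheeger inequality (Li, 2026). Our minibatches are reweighted as in GraphSAINT (Zeng et al., 2020). Zhang & Rohe (2018) observed that regularization suppresses small accidental communities.

**Techniques.** Our proofs combine known tools. Dual prices are used with sampled linear programs by Agrawal et al. (2014). We also use vector contraction (Maurer, 2016), hashing as in the count-min sketch (Cormode & Muthukrishnan, 2005), offset symmetrization (Liang et al., 2015), Maurey's sparsification (Pisier, 1981), and information-theoretic chaining (Russo & Zou, 2016; Asadi et al., 2018).

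## 3 COMMUNITIES AND MINIBATCHES

**Graphs.** Let $G$ have node set $V$ of size $n$ and a symmetric nonnegative adjacency matrix $A$ with zero diagonal. Its degrees $D_j=\sum_iA_{ij}$ are positive. For $x\in\mathbb R_+^V$, put
$$\mathrm{vol}(x)=\sum_iD_ix_i,\qquad W=\mathrm{vol}(\mathbf 1),\qquad R=W/\min_jD_j .$$
Then $R\ge n$, and $R\le n^2$ for unweighted graphs. We identify sets with their indicator vectors. The letter $C$ denotes absolute constants.

**Normcut loss.** For $x\in[0,1]^V$ and $\tau\ge0$, define
$$\phi_\tau(x)=1-\frac{x^\top Ax}{\mathrm{vol}(x)+\tau},$$
with $0/0=0$. For a set $U$, $\phi(U)=\phi_0(U)$ is its conductance. The optimal loss is
$$\mathrm{opt}_{k,\tau}(G)=\min_{U_1\sqcup\dots\sqcup U_k=V}\ \frac1k\sum_{a=1}^k\phi_\tau(U_a),\qquad \mathrm{opt}_k=\mathrm{opt}_{k,0}.$$
An embedding dimension may stay unused. The empty community then costs $1$, the same as a singleton.

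**Minibatches.** Node $i$ enters the sample $S$ independently with probability $p_i$. Let $V_0=\{i:p_i<1\}$. The sample has *degree* $d\ge1$ if
$$A_{ij}\le p_iD_j/d\qquad\text{for all }i\in V_0,\ j\in V.\tag{1}$$
Every graph admits such a sample, with $p_i=\min\{1,\,d\max_jA_{ij}/D_j\}$.

Put $w_i=\mathbf 1[i\in S]/p_i$. The minibatch $\hat G$ has node set $S$ and edge weights $w_iw_jA_{ij}$. We write $\hat\phi_\tau$ for the loss computed in $\hat G$, using its own degrees.

If the weights lie in $[0,1]$ and all degrees are at least $D\ge d$, uniform sampling at rate $d/D$ satisfies (1). In this case $\hat G$ is the induced subgraph up to scale, and it has $nd/D$ nodes on average.

**Lifts.** Let $T_1,\dots,T_k$ partition $S$ into nonempty sets. Put $t_{ia}=w_i\mathbf 1[i\in T_a]$ and $v_a=\mathrm{vol}(t_a)$. A *lift* is a matrix $X\in[0,1]^{V\times k}$, with columns $x_a$, whose rows sum to one and which satisfies $x_{ia}=t_{ia}$ for $i\notin V_0$. Sampled nodes in $V_0$ may change their community.

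To *round* $X$, draw each node's community independently from its row, for instance by the Gumbel-max trick. This increases the expected loss of each community by at most $2/d$ (Lemma 1).

## 4 MINIBATCH GUARANTEES

Throughout this section the sample has degree $d$. Proofs are in Appendix A.

### 4.1 Lifting with additive error

**Theorem 1.** *Let $\beta\ge1$. There is $\Delta=\Delta(S)\ge0$ with*
$$\mathbb E\Delta\le C\sqrt{\log(2\beta d)/d}$$
*such that every partition of $S$, into any number of nonempty sets, has a lift with $(1-\Delta)\mathrm{vol}(x_a)\le v_a$ for all $a$ and*
$$\sum_a\omega_a\big(\phi_\tau(x_a)-\hat\phi_\tau(T_a)\big)\le\Delta$$
*for all $\tau\ge0$ and all $\omega\ge0$ satisfying $\sum_a\omega_a\le1$ and $\omega_a\le\beta(v_a+\tau)/W$.*

*In particular, $\beta=R$ gives $\phi(x_a)\le\hat\phi(T_a)+\Delta$ for every $a$, with $\mathbb E\Delta\le C\sqrt{\log R/d}$.*

The parameter $\beta$ limits how much weight the objective puts on small communities. If $v_a\ge W/(\beta k)$ for all $a$, the weights $\omega_a=1/k$ are allowed. The error in the average loss then depends on neither $n$ nor $k$.

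### 4.2 Lifting with relative error

Good communities have small conductance, so an additive error can hide them. The next theorem removes this limitation.

**Theorem 2.** *Let $0<\varepsilon\le1$. There is $\Delta=\Delta(S)\ge0$ with $\mathbb E\Delta\le C\log^4R/(\varepsilon d)$ such that every partition of $S$, into any number of nonempty sets, has a lift with*
$$\phi(x_a)\le(1+\varepsilon)\,\hat\phi(T_a)+\Delta\qquad\text{for every }a .$$

In both theorems, the lift solves a bilinear game between two explicit polytopes. It can therefore be computed from $G$ and the partition in polynomial time.

### 4.3 Minimizing the loss on a minibatch

**Theorem 3.** *For every graph and every $k$, writing $\mathrm{opt}=\mathrm{opt}_k(G)$,*
$$\mathbb E\,\big|\mathrm{opt}_k(\hat G)-\mathrm{opt}\big|\le C\min\left\{\sqrt{\frac{\log R}{d}},\ \ \log^2\!R\,\sqrt{\frac{\mathrm{opt}}{d}}+\frac{\log^4R}{d}\right\}.$$
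*For $\beta\ge1$ and $\tau=W/(\beta k)$,*
$$\mathbb E\,\big|\mathrm{opt}_{k,\tau}(\hat G)-\mathrm{opt}_{k,\tau}(G)\big|\le C\sqrt{\frac{\log(2\beta d)}{d}} .$$
*In each case, lifting and rounding an optimal partition of $\hat G$ gives a partition of $G$ whose expected excess loss obeys the same bound.*

Taking $\beta=1/\varepsilon$ adds an $\varepsilon$-fraction of the average community volume to each denominator. This gives the last row of the table.

## 5 LOWER BOUNDS

**Setup.** Let $r$ be even and $1\le b\le r$. Put $D=r+b$ and $\varphi=b/D$, and let $M\ge D^4$. Take $M$ disjoint cliques of size $r+1$, called *cores*. Join each core completely to its own $b$ *connectors*, and join all $Mb$ connectors to each other. For even $k$, let $G$ consist of $k/2$ disjoint copies of this graph. Sample uniformly at rate $1/2$, so that $d=D/2$.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all sufficiently large $D$, we have $\varphi/3\le\mathrm{opt}_k(G)\le\varphi$ and*
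$$\mathbb E\,\mathrm{opt}_k(\hat G)\le\mathrm{opt}_k(G)-c\min\Big\{\varphi,\ \sqrt{\varphi\log M/d}\Big\}.$$

**Results.** For $k\le M$, the quantities $\log M$, $\log n$ and $\log R$ have the same order. With $\varphi=1/2$, the theorem shows that the rate $\sqrt{\log R/d}$ is optimal. For general $\varphi$, a small relative error $\varepsilon$ requires $d=\Omega(\varepsilon^{-2}\varphi^{-1}\log n)$.

The factor $n/D$ in the batch size also cannot be avoided by using ego-networks around uniformly random seeds. Adding a disjoint clique on $D+1$ nodes to any graph makes $\mathrm{opt}_2$ zero. A batch with $o(n/D)$ seeds misses this clique with probability $1-o(1)$, at any depth.

## 6 CONCLUSION

Minimizing the normalized cut on a node sample is sound on every graph, at a sampling rate that does not depend on the number of communities. The additive rate is tight. Two quantitative questions remain: the factor $\log^3n$ between our bounds on $d$ for relative error, and whether $\log d$ is needed for the regularized loss when $\beta$ is constant. Our results concern the loss and its minimizers. They do not assert that a particular encoder or gradient method finds those minimizers.

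## REFERENCES

S. Agrawal, Z. Wang, and Y. Ye. A dynamic near-optimal algorithm for online linear programming. *Operations Research*, 2014.

N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski. Random sampling and approximation of MAX-CSPs. *JCSS*, 2003.

Anonymous. Unsupervised learning of node embeddings by detecting communities. Manuscript, n.d.

A. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. In *NeurIPS*, 2018.

B. Barak, M. Hardt, T. Holenstein, and D. Steurer. Subsampling mathematical relaxations and average-case complexity. In *SODA*, 2011.

X. Bei and W. Wu. The optimizer's windfall: Bounding hindsight gain under random restrictions. *arXiv:2611.03468*, 2026.

I. Bender and R. Krauthgamer. Optimal sample complexity for Max-Cut. *arXiv:2611.03205*, 2026.

M. Bolla, T. Kói, and A. Krámli. Testability of minimum balanced multiway cut densities. *arXiv:1001.1623*, 2010.

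K. Censor-Hillel, M. Ghaffari, G. Giakkoupis, B. Haeupler, and F. Kuhn. Tight bounds on vertex connectivity under sampling. *ACM Transactions on Algorithms*, 2017.

G. Cormode and S. Muthukrishnan. An improved data stream summary: The count-min sketch and its applications. *Journal of Algorithms*, 2005.

U. Feige and G. Schechtman. On the optimality of the random hyperplane rounding technique for MAX CUT. *Random Structures & Algorithms*, 2002.

N. García Trillos, D. Slepčev, J. von Brecht, T. Laurent, and X. Bresson. Consistency of Cheeger and ratio graph cuts. *JMLR*, 2016.

O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *JACM*, 1998.

S. He. Testing MAX-CUT in the adjacency matrix model: Tight non-adaptive bounds and a cubic adaptive lower bound. *arXiv:2611.00682*, 2026.

D. Karger. Random sampling in cut, flow, and network design problems. *Mathematics of Operations Research*, 1999.

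Y. Li. A sharp higher-order Cheeger inequality. *arXiv:2609.35369*, 2026.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*, 2015.

U. von Luxburg, M. Belkin, and O. Bousquet. Consistency of spectral clustering. *Annals of Statistics*, 2008.

A. Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

M. Rudelson and R. Vershynin. Sampling from large matrices: An approach through geometric functional analysis. *JACM*, 2007.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *AISTATS*, 2016.

A. Shapira and H. Stagni. A tight bound for testing partition properties. In *SODA*, 2024.

J. Shi and J. Malik. Normalized cuts and image segmentation. *IEEE TPAMI*, 2000.

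H. Zeng, H. Zhou, A. Srivastava, R. Kannan, and V. Prasanna. GraphSAINT: Graph sampling based inductive learning method. In *ICLR*, 2020.

Y. Zhang and K. Rohe. Understanding regularized spectral clustering via graph conductance. In *NeurIPS*, 2018.

## A PROOFS

If $V_0$ is empty, then $\hat G=G$ and Theorems 1–3 are trivial. Otherwise, summing (1) over $j$ gives $d\le R$. We write $\hat D=Aw$. The vector $w'$ is an independent copy of $w$, with sample $S'$, and $\sigma$ denotes independent uniform signs.

### A.1 Preliminaries

**Lemma 1.** *Let $\tau\ge0$.*

*(a) Let $x\in[0,1]^V$ be integral outside $V_0$, and let $U$ contain each $i$ independently with probability $x_i$. Then $\mathbb E\phi_\tau(U)\le\phi_\tau(x)+2/d$.*

*(b) For each fixed $U\subseteq V$, $\ \mathbb E\hat\phi_\tau(U\cap S)\le\phi_\tau(U)+6/d$.*

*Proof.* We may assume $x\ne0$ in (a) and $U\neq\emptyset$ in (b). We use Jensen's inequality and $1/(m+y)\ge1/m-y/m^2$.

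(a) Put $m=\mathrm{vol}(x)+\tau$ and $D_i^\circ=D_i\mathbf 1[i\in V_0]$. Given $i,j\in U$, the mean of $\mathrm{vol}(U)+\tau$ is at most $m+D_i^\circ+D_j^\circ$. Hence
$$1-\mathbb E\phi_\tau(U)\ge\sum_{i,j}\frac{A_{ij}x_ix_j}{m+D^\circ_i+D^\circ_j}\ge\frac{x^\top Ax}{m}-\frac2{m^2}\sum_{i\in V_0,\,j}A_{ij}x_ix_jD_i .$$
By (1), the last sum is at most $m^2/d$.

(b) Put $m=\mathrm{vol}(U)+\tau$ and $q_i=1/p_i-1$. Then $q_iA_{ij}\le D_j/d$ for all $i,j$. Given $i,j\in S$, the mean of the denominator $\tau+\sum_{u\in U,\,u'\in V}A_{uu'}w_uw_{u'}$ is at most
$$m+2q_iD_i+2q_jD_j+2q_iq_jA_{ij}\le m+3q_iD_i+3q_jD_j .$$
Therefore
$$1-\mathbb E\hat\phi_\tau(U\cap S)\ge1-\phi_\tau(U)-\frac6{m^2}\sum_{i,j\in U}q_iA_{ij}D_i,$$
and the last sum is again at most $m^2/d$. □

Call a random variable $\zeta$ *small* if $\mathbb Ee^{\mu\zeta}\le e^{2\mu^2/d}$ for $|\mu|\le d$. A sum of independent centred variables, each bounded by $1/d$ and with total variance at most $2/d$, is small. This follows from $e^y\le1+y+y^2$ for $|y|\le1$. By (1), it applies to
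$$\zeta_j=1-\frac{\hat D_j}{D_j}\qquad\text{and}\qquad\zeta_{jc}=\sum_{i\in V_0}\sigma_{ic}\,|w_i-w_i'|\,\frac{A_{ij}}{D_j}.\tag{2}$$
Moreover, $\mathbb E\zeta_j^2\le1/d$. Since $A_{jj}=0$, both variables are independent of $(w_j,w_j')$.

For $m\in\mathbb R_+^V$, define
$$\mathcal Y_Q(m)=\Big\{Y\in\mathbb R_+^{V\times Q}:\ \sum_c\mathrm{vol}(y_c)\le2,\ \ \sum_cy_{jc}\le\frac{\beta m_j}{W}\ \text{ for all }j\Big\}.$$

**Lemma 2.** *Suppose each $Z_{jc}$ is small and independent of $m_j$, and $\mathbb Em_j\le3$. If $\ell=\log(e\beta Q)\le d$, then*
$$\mathbb E\sup_{Y\in\mathcal Y_Q(m)}\sum_{j,c}D_jy_{jc}Z_{jc}\le8\sqrt{\ell/d}.$$

*Proof.* Put $\gamma=3\sqrt{\ell/d}$ and $\mu=\sqrt{\ell d}$. The supremum is at most
$$2\gamma+\frac\beta W\sum_{j,c}D_jm_j(Z_{jc}-\gamma)_+ .$$
Also $\mathbb E(Z_{jc}-\gamma)_+\le\mu^{-1}\mathbb Ee^{\mu(Z_{jc}-\gamma)}\le e^{-\ell}/\mu$. The expectation is thus at most $2\gamma+3/(e\mu)\le8\sqrt{\ell/d}$. □

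We use the vector contraction inequality of Maurer (2016). If $\mathcal H$ is a bounded set of matrices with rows $H_i\in\mathbb R^Q$, and the functions $F_i$ are $1$-Lipschitz in the Euclidean norm, then
$$\mathbb E\sup_{H\in\mathcal H}\sum_i\sigma_iF_i(H_i)\le\sqrt2\,\mathbb E\sup_{H\in\mathcal H}\sum_{i,c}\sigma_{ic}H_{ic}.\tag{3}$$

The next lemma is a form of the bound of Russo & Zou (2016). Here $\mathsf H$ denotes Shannon entropy in nats.

**Lemma 3.** *If $\xi$ is independent of $\sigma$ and $g=g(\sigma,\xi)$ is a vector, then $\mathbb E\langle\sigma,g\rangle\le\sqrt{2\,\mathsf H(g\mid\xi)\,\mathbb E\|g\|_2^2}$.*

*Proof.* Fix $\xi$ and a value $\gamma$ of $g$ with probability $\pi>0$. For $\mu>0$, Jensen's inequality gives
$$\exp\big(\mu\,\mathbb E[\langle\sigma,\gamma\rangle\mid g=\gamma]\big)\le e^{\mu^2\|\gamma\|_2^2/2}/\pi .$$
So this conditional mean is at most $\|\gamma\|_2\sqrt{2\log(1/\pi)}$. Average over $\gamma$ and $\xi$, and apply Cauchy–Schwarz. □

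### A.2 Lifting with additive error

*Proof of Theorem 1.* Put $K=\lceil d\rceil$, $J=\lceil\beta^2d^2\rceil$ and $Q=K(J+1)$. Then $\ell=\log(e\beta Q)\le C\log(2\beta d)$. If $\ell>d$, take $\Delta=1$ and any lift. Assume $\ell\le d$, and fix $S$ and a partition of it.

**Step 1: duality.** Let $\mathcal X$ consist of the nonnegative $V\times k$ matrices that agree with $t$ outside $V_0$, have row sums at most one, and satisfy $\mathrm{vol}(x_a)\le v_a$ for all $a$. Let $X\in\mathcal X$ attain
$$\Gamma=\min_{X\in\mathcal X}\ \max_{Y\in\mathcal Y_k(\mathbf 1+w)}\ \sum_ay_a^\top A(t_a-x_a).$$
By the minimax theorem, we may fix an optimal $Y$ and then minimize over $X$. Put $h_{ia}=(Ay_a)_i$. Linear programming duality supplies prices $\theta_a\ge0$ for the volume constraints such that, with
$$f_i=\max_a\,(h_{ia}-\theta_aD_i)_+ ,$$
we have
$$\Gamma=\sum_{i\in V_0}\Big(\sum_at_{ia}(h_{ia}-\theta_aD_i)-f_i\Big)\le\sum_{i\in V_0}(w_i-1)f_i.\tag{4}$$
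The row sums $\bar h_i=\sum_ah_{ia}$ satisfy $\sum_i\bar h_i\le2$ and $\bar h_i\le\beta(D_i+\hat D_i)/W$.

**Step 2: removing the dependence on $k$.** Round each $\theta_a$ down to the grid $\{0,1,\dots,J\}/(dW)$, whose largest point is $\theta_*\ge\beta^2d/W$. This increases $f_i$ by at most $D_i/(dW)+(\bar h_i-\theta_*D_i)_+$. Since $(y-s)_+\le y^2/(4s)$, the total increase is at most
$$E_1=\frac1d+\sum_i\frac{(D_i+\hat D_i)^2}{4dWD_i},\qquad\text{where}\quad\mathbb EE_1\le\frac3d .$$

Next give each community an independent uniform colour in $\{1,\dots,K\}$. Merge the communities that share both their colour and their rounded price, by adding their columns of $Y$. The result is a matrix $\tilde Y\in\mathcal Y_Q(\mathbf 1+w)$. Its $c$-th column has a price $\tilde\theta_c$ that depends only on $c$. Put
$$\tilde f_i(\tilde Y)=\max_c\big((A\tilde y_c)_i-\tilde\theta_cD_i\big)_+\ \ge f_i .$$
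Nonnegative numbers satisfy $(\sum_ah_a-\max_ah_a)^2\le\sum_{a\ne b}h_ah_b$. So merging increases the value at row $i$ by at most $(\sum h_{ia}h_{ib})^{1/2}$, where the sum runs over $a\ne b$ of the same colour. Its mean is at most $\bar h_i/\sqrt K$. Hence some colouring has total increase at most $2/\sqrt d$.

As $w_i\ge0$ and $\tilde f_i\ge f_i$, inequality (4) yields $\Gamma\le E_1+2/\sqrt d+E_2$, where
$$E_2=\sup_{\tilde Y\in\mathcal Y_Q(\mathbf 1+w)}\ \sum_{i\in V_0}(w_i-1)\tilde f_i(\tilde Y).$$
This bound depends only on $S$.

**Step 3: symmetrization.** Write $1=\mathbb Ew_i'$, move this expectation outside the supremum, and enlarge the index set to $\mathcal Y'=\mathcal Y_Q(\mathbf 1+w+w')$. The set $\mathcal Y'$ is unchanged when $w_i$ and $w'_i$ are swapped. Applying (3) conditionally on $w,w'$, and then Lemma 2, we get
$$\mathbb EE_2\le\mathbb E\sup_{\mathcal Y'}\sum_{i\in V_0}\sigma_i|w_i-w_i'|\tilde f_i\le\sqrt2\,\mathbb E\sup_{\mathcal Y'}\sum_{j,c}D_j\tilde y_{jc}\zeta_{jc}\le12\sqrt{\ell/d}.$$

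**Step 4: comparing the losses.** Let $\tau,\omega$ be as in the theorem. The columns $y_a=\omega_a(x_a+t_a)/(v_a+\tau)$ form a matrix in $\mathcal Y_k(\mathbf 1+w)$. Since $A$ is symmetric,
$$\sum_a\omega_a\frac{t_a^\top At_a-x_a^\top Ax_a}{v_a+\tau}\le\Gamma.\tag{5}$$

The volume of $T_a$ in $\hat G$ is $\hat v_a=\sum_jt_{ja}\hat D_j$. With $\alpha_a=1-\hat\phi_\tau(T_a)\in[0,1]$, we have $t_a^\top At_a=\alpha_a(\hat v_a+\tau)$. Therefore
$$\sum_a\omega_a\Big(\alpha_a-\frac{t_a^\top At_a}{v_a+\tau}\Big)=\sum_jD_j\zeta_j\sum_a\frac{\omega_a\alpha_at_{ja}}{v_a+\tau}\le E_3,\tag{6}$$
where $E_3=\sup_{y\in\mathcal Y_1(\mathbf 1+w)}\sum_jD_jy_j\zeta_j$. Lemma 2 gives $\mathbb EE_3\le8\sqrt{\ell/d}$.

It remains to make the rows of $X$ sum to one. Put $\rho=\min\{1,\sum_av_a/W\}$. The capacities $v_a/\rho$ sum to at least $W$. We can therefore increase entries of $X$ to obtain a lift $X'$ with $\mathrm{vol}(x'_a)\le v_a/\rho$. As $x_a^\top Ax_a\le v_a$,
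$$1-\phi_\tau(x_a')\ge\rho\,\frac{x_a^\top Ax_a}{v_a+\tau}\ge\frac{x_a^\top Ax_a}{v_a+\tau}-(1-\rho).\tag{7}$$
Since $\sum_av_a=\sum_j\hat D_j$, the number $\rho$ depends only on $S$, and $\mathbb E(1-\rho)\le\max_j\mathbb E|\zeta_j|\le1/\sqrt d$.

Combining (5)–(7) proves the theorem for $X'$, with
$$\Delta=E_1+E_2+E_3+2/\sqrt d+(1-\rho).$$
For $\beta=R$, every unit vector is an allowed $\omega$, and $\log(2Rd)\le C\log R$. □

### A.3 Lifting with relative error

Here we use nonnegative costs, which allow the sampling error to be charged to the loss itself. Consider triples $(\lambda,u,z)$ with $\lambda\in\mathbb R_+^k$, $u,z\in\mathbb R_+^{V\times k}$ and $u_{ja}\le\lambda_a$. Define
$$c_{ia}=\sum_jA_{ij}\Big(\lambda_a-u_{ja}+\sum_{b\ne a}z_{jb}\Big)\ge0 .$$
Let $\mathcal D$ be the set of these triples, over all $k\le n$, that satisfy
$$\sum_a\big(\mathrm{vol}(u_a)+\mathrm{vol}(z_a)\big)\le1,\qquad\max_a\lambda_a\le\frac RW,\qquad\min_a\lambda_a\le\frac2W .$$

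**Lemma 4.** *For $0<\varepsilon\le1$, the random variable*
$$\eta=\sup_{\mathcal D}\sum_{i\in V_0}\big(1-(1+\varepsilon)w_i\big)\min_ac_{ia}\ \ge0$$
*satisfies $\mathbb E\eta\le C\log^4R/(\varepsilon d)$.*

*Proof.* For $i\in V_0$, put $B_{ij}=dA_{ij}/(p_iD_j)\in[0,1]$ and
$$\gamma_{ia}=\frac{d\,c_{ia}}{p_i}=\sum_jB_{ij}D_j\Big(\lambda_a-u_{ja}+\sum_{b\ne a}z_{jb}\Big),\qquad\psi_i=\min_a\gamma_{ia}.$$
Choosing $a$ with $\lambda_a\le2/W$ shows that $0\le\psi_i\le3$.

**Step 1: symmetrization.** Write $1=\mathbb Ew'_i$ and use
$$w_i'-(1+\varepsilon)w_i=(1+\tfrac\varepsilon2)(w_i'-w_i)-\tfrac\varepsilon2(w_i+w_i').$$
Terms outside $I=S\triangle S'$ are nonpositive. Given $I$, the signs of $w_i'-w_i$ on $I$ are independent and uniform. Hence
$$d\,\mathbb E\eta\le\mathbb E\sup_{\mathcal D}\sum_{i\in I}\big((1+\tfrac\varepsilon2)\sigma_i-\tfrac\varepsilon2\big)\psi_i .$$
Fix $I$ and restrict all vectors to it. Choose a maximizing triple as a function of $\sigma$, and put $\Phi=1+\mathbb E\sum_{i\in I}\psi_i$. It suffices to prove
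$$\mathbb E\langle\sigma,\psi\rangle\le C\log^2\!R\,\sqrt\Phi,\tag{8}$$
because $2C\log^2\!R\sqrt\Phi-\varepsilon(\Phi-1)/2\le C'\log^4R/\varepsilon$.

**Step 2: approximation at scale $h$.** Let $\xi=(\xi_j,\xi_{jb})$ be independent uniform variables on $[0,1)$, independent of $\sigma$. For $1/(2n)\le h\le1$, put
$$N_j(s)=\lfloor D_js/h+\xi_j\rfloor,\qquad n_{jb}=\lfloor D_jz_{jb}/h+\xi_{jb}\rfloor,$$
$$\tilde\gamma_{ia}=h\sum_jB_{ij}\Big(N_j(\lambda_a)-N_j(u_{ja})+\sum_{b\ne a}n_{jb}\Big),\qquad\tilde\psi_i=\min_a\tilde\gamma_{ia}.$$
The difference $N_j(\lambda_a)-N_j(u_{ja})$ is an unbiased rounding of $D_j(\lambda_a-u_{ja})/h$ to an adjacent integer. Thus, given $\sigma$, the variable $\tilde\gamma_{ia}$ is a sum of independent terms, each within $h$ of its mean. It has mean $\gamma_{ia}$ and variance at most $h\gamma_{ia}$.

Put $\kappa=\sqrt{12h\log n}$. By Bernstein's inequality and a union bound over at most $n^2$ pairs, with probability at least $1-n^{-3}$ we have
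$$|\tilde\gamma_{ia}-\gamma_{ia}|\le \kappa\sqrt{\gamma_{ia}}+\kappa^2\quad\text{for all }i,a .$$
This implies $|\sqrt{\tilde\gamma_{ia}}-\sqrt{\gamma_{ia}}|\le2\kappa$, and the same bound passes to the minima. Define
$$g_i^h=\min\Big\{3,\ \big(\tilde\psi_i^{1/2}-2\kappa\big)_+^2\Big\}.$$
On the event above, $0\le\psi_i-g_i^h\le8\kappa\sqrt{\psi_i}$. Off it, $\|\psi-g^h\|_2^2\le9n$. Consequently,
$$\mathbb E\|\psi-g^h\|_2^2\le Ch\,\Phi\log n.\tag{9}$$

**Step 3: entropy at scale $h$.** We describe $g^h$ to someone who knows $\xi$.

First list each symbol $(0,j,a)$ with multiplicity $N_j(u_{ja})$, and each symbol $(1,j,a)$ with multiplicity $n_{ja}$. The expected length of this list is at most $1/h$. Call $a$ *active* if it occurs in the list.

Then record the vector $(N_j(\lambda_a))_j$ for each active $a$. Record it also for an inactive $a$ with the smallest $\lambda_a$, if one exists. This vector is coordinatewise nondecreasing in $\lambda_a\in[0,R/W]$, so it takes at most $R/h+n+1$ values.

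For inactive $a$, we have $\tilde\gamma_{ia}=h\sum_jB_{ij}\big(N_j(\lambda_a)+\sum_bn_{jb}\big)$, which is nondecreasing in $\lambda_a$. The recorded data therefore determine $\tilde\psi$, and hence $g^h$. In a prefix-free encoding, each item takes $O(\log R)$ bits. Thus
$$\mathsf H(g^h\mid\xi)\le C\log R/h.\tag{10}$$

**Step 4: chaining.** Let $L=\lceil\log_2n\rceil$. Put $g_0=0$ and $g_l=g^{2^{-l}}$ for $1\le l\le L$. Since $\psi_i\le3$, the vector $g_0$ also satisfies (9) and (10) with $h=1$. Lemma 3 gives
$$\mathbb E\langle\sigma,g_l-g_{l-1}\rangle\le C\log R\,\sqrt\Phi\qquad(1\le l\le L).$$
By Cauchy–Schwarz and (9), $\mathbb E\langle\sigma,\psi-g_L\rangle\le C\sqrt{\Phi\log n}$. Summing these bounds proves (8). □

*Proof of Theorem 2.* After rescaling $\varepsilon$, it suffices to obtain the factor $1+45\varepsilon$ for $\varepsilon\le1/50$. If $\varepsilon^2d<24\log R$, then $\sqrt{\log R/d}\le C\log R/(\varepsilon d)$, and Theorem 1 applies.

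Otherwise, since the $\zeta_j$ in (2) are small, the event
$$|\hat D_j-D_j|\le\varepsilon D_j\quad\text{for all }j\tag{11}$$
fails with probability at most $2ne^{-\varepsilon^2d/8}\le2/d$. Put $\Delta=50\eta$ when (11) holds, and $\Delta=1$ otherwise. Lemma 4 bounds $\mathbb E\Delta$ as required. Any lift works when $\Delta\ge1$, so assume (11) and $\eta\le1/50$.

**Step 1: the lift.** Fix a partition of $S$. Consider the bilinear payoff
$$P=\sum_{i,a}\big(x_{ia}-(1+\varepsilon)t_{ia}\big)c_{ia}$$
between lifts $X$ and triples normalized by
$$\sum_a\big(\lambda_av_a+\mathrm{vol}(u_a)+\mathrm{vol}(z_a)\big)=1 .$$
These triples belong to $\mathcal D$, because $v_a\ge W/R$ and $\sum_av_a=\sum_j\hat D_j\ge W/2$.

Against a fixed triple, send each $i\in V_0$ to a cheapest community. Rows outside $V_0$ contribute nonpositive amounts, so $P\le\eta$. By the minimax theorem, a single lift $X$ achieves $P\le\eta$ against all normalized triples.

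Fix $a$, and abbreviate $x=x_a$, $t=t_a$, $v=v_a$ and $m=\mathrm{vol}(x)$. We test $X$ against multiples of two triples, in which all unspecified entries are zero. Taking $\lambda_a=1$ and $u_a=x$ gives
$$(\mathbf 1-x)^\top Ax\le(1+\varepsilon)(\mathbf 1-x)^\top At+\eta(m+v).\tag{12}$$
Taking $z_{ja}=1$ gives, for every $j$,
$$\big(A(\mathbf 1-x)\big)_j\le(1+\varepsilon)\big(A(w-t)\big)_j+\eta D_j.\tag{13}$$

**Step 2: boundary and interior.** Put
$$\partial=x^\top A(\mathbf 1-x),\quad e=x^\top Ax,\quad\hat\partial=t^\top A(w-t),\quad\hat e=t^\top At .$$
Multiply (13) by $t_j$, sum over $j$, and substitute in (12). This gives
$$\partial\le(1+3\varepsilon)\hat\partial+3\eta(m+v).\tag{14}$$
By (11) and (13), $(Ax)_j\ge(At)_j-(3\varepsilon+\eta)D_j$. Multiplying by $x_j+t_j$ and summing gives
$$e\ge\hat e-(3\varepsilon+\eta)(m+v).\tag{15}$$

**Step 3: conductance.** Write $\hat\phi=\hat\phi(T_a)=\hat\partial/(\hat\partial+\hat e)$. By (11), $\hat\partial+\hat e$ lies between $(1-\varepsilon)v$ and $(1+\varepsilon)v$. Using $m=\partial+e$, the identity $(1-\hat\phi)\hat\partial=\hat\phi\hat e$, and (14)–(15), we obtain
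$$\partial-\hat\phi\,m=(1-\hat\phi)\partial-\hat\phi\,e\le(9\varepsilon\hat\phi+4\eta)(m+v).$$
If $m\ge v/4$, dividing by $m$ gives $\phi(x)\le(1+45\varepsilon)\hat\phi+20\eta$.

If $m<v/4$, then (15) gives
$$\tfrac14>e/v\ge1-\hat\phi-5\varepsilon-2\eta .$$
Hence $\hat\phi>1/2$, and $\phi(x)\le1-e/v\le(1+10\varepsilon)\hat\phi+2\eta$. □

### A.4 Minimizing the loss on a minibatch

*Proof of Theorem 3.* Let $o$ and $Z$ be the optimal losses of $G$ and $\hat G$. Restricting an optimal partition of $G$ to $S$ and applying Lemma 1(b) gives $\mathbb EZ\le o+6/d$.

Now lift the nonempty communities of an optimal partition of $\hat G$, round the lift, and leave the other communities empty. If $S$ is empty, then $Z=1$ and any partition will do. By Lemma 1(a), the expected loss $Z'$ of the result, given $S$, satisfies
$$o\le Z'\le(1+\varepsilon)Z+\Delta+2/d .$$
Here $\Delta$ comes from Theorem 2, or from Theorem 1 with $\varepsilon=0$ and $\omega_a=1/k$. These weights are allowed both when $\beta=R$ and when $\tau=W/(\beta k)$.

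It follows that $(o-Z)_+\le\varepsilon o+\Delta+2/d$. Therefore
$$\mathbb E|Z-o|=\mathbb E(Z-o)+2\,\mathbb E(o-Z)_+\le2\varepsilon o+2\,\mathbb E\Delta+10/d,$$
and
$$\mathbb EZ'-o\le\varepsilon o+\mathbb E\Delta+14/d .$$
When using Theorem 2, choose $\varepsilon=\min\{1,\log^2\!R/\sqrt{do}\}$, with $\varepsilon=1$ if $o=0$. □

### A.5 Lower bound

*Proof of Theorem 4.* A core has conductance $\varphi$, and the rest of its copy has smaller conductance. Hence $\mathrm{opt}_k(G)\le\varphi$.

**The graph.** Consider one copy, and a vector $f$ that sums to zero on the connectors. Apply $(y-y')^2\ge(1-D^{-2})y^2-D^2y'^2$ to the edges between cores and connectors. This gives
$$\sum_{\{i,j\}\text{ edge}}(f_i-f_j)^2\ge(1-D^{-2})\,b\sum_{\text{cores}}f_i^2+(Mb-D^3)\sum_{\text{connectors}}f_j^2 .$$
Core nodes have degree $D$, and connectors have degree $Mb+r$. For large $D$, the right side is therefore at least $\varphi'\sum_iD_if_i^2$, where $\varphi'=(1-D^{-2})\varphi\le1/2$. By the Courant–Fischer theorem, the normalized Laplacian of $G$ has at most $k/2$ eigenvalues below $\varphi'$.

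By Ky Fan's principle, the conductances of $k'$ disjoint nonempty sets sum to at least the sum of the $k'$ smallest eigenvalues. Empty communities cost $1\ge\varphi'$. Thus $\mathrm{opt}_k(G)\ge\varphi'/2\ge\varphi/3$.

**The minibatch.** We use the standard binomial estimate
$$\Pr\big[\mathrm{Bin}(b,\tfrac12)\le(1-\delta)b/2\big]\ge C^{-1}e^{-C\delta^2b}\qquad(0\le\delta\le1).$$
Put $\delta=\min\{1,c_0\sqrt{\log M/b}\}$ for a small constant $c_0>0$. Call a core *lucky* if at least $r/2+1$ of its nodes, and at most $(1-\delta)b/2$ of its connectors, are sampled. The first condition has probability $1/2$. For large $D$, the cores are thus lucky independently, each with probability at least $M^{-1/2}$.

The sampled part of a lucky core has conductance at most
$$\frac{(1-\delta)b}{r+(1-\delta)b}\le(1-\delta/2)\,\varphi .$$
With probability at least $1-e^{-\sqrt M}-e^{-M/8}\ge1-1/M$, a given copy has a lucky core and at least $M/4$ sampled connectors. The rest of the sampled copy then has conductance at most $32D^2/M^2\le1/M$. Using two communities in each copy, we get
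$$\mathbb E\,\mathrm{opt}_k(\hat G)\le\tfrac12\big((1-\delta/2)\varphi+3/M\big).$$
The gap to $\mathrm{opt}_k(G)$ is at least $\tfrac12(\delta\varphi/2-\varphi/D^2-3/M)$. Since $\delta\ge c_0/\sqrt D$, $\varphi\ge1/D$ and $M\ge D^4$, this is at least $\delta\varphi/8$ for large $D$. Finally, $\delta\varphi=\min\{\varphi,\ c_0\sqrt{\varphi\log M/(2d)}\}$. □
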